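# Packing Matchings under a Network of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical $b$-matching, each end of a chosen edge consumes one unit of every budget on its way to the root of a tree. We replace the tree by an arbitrary directed network, in which each end may choose its own way to a terminal. This is the parity problem for gammoids. We then ask for $k$ disjoint solutions of maximum total weight, which is NP-hard already for ordinary matchings.

For a multigraph whose edges are listed explicitly, we give a polynomial-time algorithm that falls short of the fractional optimum by at most $O(r)$ times the largest edge weight, where $r$ is the total budget of the terminals. The loss does not depend on $k$, on the graph, or on the size of the network. For unit weights we obtain a $(1-O(1/k))$-approximation. Relative to the fractional optimum, both bounds are tight up to the constant factor. Both fail for general matroids, already in rank four. The proof uses the Goldberg–Seymour theorem.

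## 1 Introduction

A heaviest matching of a graph can be found in polynomial time [4]. Finding $k$ disjoint matchings that together contain as many edges as possible is NP-hard for $k=3$ [10], but linear programming describes the answer very well. If the edges of a multigraph can be fractionally partitioned into $k$ matchings, then they can be partitioned into $k+1$ matchings. Kahn [13] proved this asymptotically. The exact statement follows from the Goldberg–Seymour conjecture, proved by Chen, Jing and Zang [2] and made algorithmic in [1, 12]. Approximation algorithms for a given $k$ are studied in [6], and partitions into $b$-matchings in [9, 16].

Emek, Kutten, Shalom and Zaks [5] introduced *hierarchical $b$-matchings*, in which every set of a laminar family has a bound on the sum of the degrees of its vertices. They find a largest one in polynomial time, and Madarasi [15] treats the weighted case. In the motivating example of [5], edges are mutual visits of researchers, and each visit is charged to the budgets of both researchers, their groups, their departments, and so on.

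Two features are missing from that example. First, budgets overlap: a researcher may belong to several groups, and a group may be financed by several departments. The budgets then form a network, and each end of a visit needs a path in it. Second, budgets are renewed every year, and one wants to plan for $k$ years.

With the first feature alone, the problem is the parity problem for gammoids, which Tong, Lawler and Vazirani [19] reduce to matching. With both features, an exact answer is known in the bipartite case, where the two ends of the edges use two separate networks (Davies and McDiarmid [3]). For a single arbitrary network, filling the years greedily guarantees a fraction $1-1/e$ of the optimum. We know of no published guarantee that tends to $1$.

In this work we determine the order of the loss relative to the fractional optimum $\mathrm{OPT}^*$. Let $r$ be the total budget of the terminals, and let the edges be listed explicitly.

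- A schedule of weight at least $\mathrm{OPT}^*-1200\,r\,w_{\max}$ can be found in polynomial time (Theorem 11).
- For unit weights, a schedule with at least $(1-4800/k)\,\mathrm{OPT}^*$ edges can be found in polynomial time (Corollary 12).
- Only the constants in these two bounds can be improved, and neither bound extends to general matroids (Section 3.4).

The reductions to matching in [5, 19] do not give this directly. They create auxiliary vertices that every color must saturate, whereas a coloring with $k+1$ colors misses a color at each of them. The resulting loss grows with the size of the network. We show that a fractional optimum can be rerouted so that only $O(r)$ places remain at which a color can be missed. The rest of the network is packed between tight odd cuts, where at most one route passes in each color. Splitting and gluing along tight cuts is classical [14, 18]. What is new is the packing, and the bound on the number of places that survive it.

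Section 2 contains the definitions and the results that we quote. Section 3 contains the algorithm and the examples, and Section 4 lists open problems.

## 2 Preliminaries

**Graphs.** Graphs may have parallel edges. A matching *saturates* the endpoints of its edges and *exposes* the other vertices. A set is *odd* if its cardinality is odd. Nonnegative edge weights are *$k$-bounded* if the edges at each vertex weigh at most $k$ in total, and the edges inside each odd set $S$ weigh at most $k(|S|-1)/2$.

**Theorem 1** (Edmonds [4]). *Edge weights on a loopless graph are $k$-bounded if and only if they equal $k$ times a convex combination of matchings.*

One can optimize over such weights under additional linear constraints, and find the convex combination, in polynomial time [8]. We need the following consequence of the Goldberg–Seymour theorem.

**Theorem 2** ([1, 2]). *If the all-ones weights of a loopless multigraph are $k$-bounded, then its edges can be properly colored with $k+1$ colors in polynomial time.*

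**Networks of budgets.** A *network* is a directed graph with a positive integer bound $b_p$ on each node $p$, and a nonempty set of nodes called *terminals*. We write $r$ for the sum of the bounds of the terminals.

Let $G$ be a multigraph whose vertices are nodes of the network, and let $E$ be its edge set. A multiset $M$ of edges is *feasible* if one can choose a directed path from each end of each member of $M$ to a terminal, so that every node $p$ lies on at most $b_p$ of these paths. In particular, $|M|\le r/2$.

The sets of ends that can be routed are the independent sets of a gammoid, and every gammoid arises in this way. By placing one new terminal behind the old ones, $r$ can be made equal to the rank of the gammoid.

For hierarchical $b$-matchings, the nodes are the sets of the laminar family, each set has an arc to its parent, and the root is the only terminal. A bound on the number of parallel copies of an edge is one more node, through which one end of each copy enters the hierarchy.

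> **Max $k$-Schedule**
>
> **Input:** A network, a multigraph $G$ with explicitly listed edges, weights $w\ge 0$ on $E$, and a positive integer $k$.
>
> **Output:** A *schedule*, that is, $k$ disjoint feasible subsets of $E$, of maximum total weight.

We write $w_{\max}$ for the largest weight. We assume that no arc leaves a terminal and that $b_p\le 2|E|$ for all $p$. Neither assumption changes the feasible subsets of $E$.

The *fractional optimum* is
$$\mathrm{OPT}^*=\max\Big\{\sum_M\lambda_M\,w(M)\ :\ \lambda\ge0,\ \ \sum_M\lambda_M=k,\ \ \sum_M\lambda_M\,M(e)\le1\ \text{ for all } e\in E\Big\}.$$
Here $M$ ranges over the feasible multisets, and $M(e)$ is the multiplicity of $e$ in $M$. No schedule weighs more than $\mathrm{OPT}^*$.

If $k>|E|$, we attain $\mathrm{OPT}^*$ by giving a separate period to each edge that is feasible on its own. So we assume $k\le|E|$.

## 3 Scheduling under a Network of Budgets

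The algorithm has three parts. Section 3.1 expresses feasibility by matchings in a larger graph. Section 3.2 divides that graph into $O(r)$ parts without lowering the fractional value. Section 3.3 rounds the fractional solution, losing a constant number of edges per part.

### 3.1 The representing graph

The following construction is that of [5, 19], in our notation.

**Definition 3.** The *representing graph* $\Gamma$ has $b_p$ *slots* for every node $p$, and $b_p$ *agents* for every non-terminal node $p$. It has two kinds of edges.

- Each agent of $p$ is joined by unlabeled edges to all slots of $p$ and of the out-neighbors of $p$.
- For each edge $e=pq$ of $G$, each slot of $p$ is joined to each slot of $q$, other than itself, by an edge *labeled* $e$.

For $X\subseteq V(\Gamma)$, the *surplus* $\sigma(X)$ is the number of slots in $X$ minus the number of agents in $X$.

Thus $\sigma(V(\Gamma))=r$.

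**Lemma 4.**

1. *A multiset is feasible if and only if it is the multiset of labels of a matching of $\Gamma$ that saturates all agents.*
2. *If a matching of $\Gamma$ exposes $d$ agents, then its multiset of labels becomes feasible after deleting at most $d$ members. These can be found in polynomial time.*

*Proof.* Let $K_0$ match the agents of each non-terminal node to the slots of that node. It exposes exactly the slots of the terminals.

1. Given the paths of a feasible multiset, give each path its own slot at each node that it visits. At a non-terminal node, the $K_0$-mate of that slot is matched instead to the next slot of the path. The first slots of the paths are now exposed, and the labeled edges can be placed on them.

   Conversely, let $K$ be the unlabeled part of a matching that saturates all agents. Each end of a labeled edge starts an alternating path of $K\triangle K_0$, possibly trivial, which ends at a slot of a terminal. These paths are vertex-disjoint. They therefore project to walks in the network that visit each node $p$ at most $b_p$ times in total.

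2. Let $K$ again be the unlabeled part. Each exposed agent starts a path of $K\triangle K_0$ that ends at a slot exposed by $K$. Augmenting along these paths saturates all agents and $d$ more slots. Delete the labeled edges at those slots and apply part 1. ∎

### 3.2 Reduction to $O(r)$ parts

In a rooted forest, we regard the roots as siblings of one another.

**Definition 5.** A *frame* is a rooted forest together with a partition of $V(\Gamma)$ into sets $V_t$, one for each node $t$ of the forest, with the following properties. Empty sets are allowed.

- Every internal node $t$ has an odd number of children, at least three, and $\sigma(V_t)=0$.
- Every leaf $t$ has $\sigma(V_t)=1$ or $\sigma(V_t)=-1$. It is called *positive* or *negative* accordingly.

A *track* is a sequence $t_1,\dots,t_m$ of nodes of one of two kinds. An *open* track ascends from a leaf to a root. A *closed* track ascends from a leaf to some node, steps to a sibling of that node, and descends to a leaf. An ascent or descent may consist of a single node.

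A *route* is a track together with a matching of $\Gamma[V_{t_1}\cup\dots\cup V_{t_m}]$ such that

- all agents of this subgraph are saturated, and
- for every $j$, at most one edge of the matching joins $V_{t_1}\cup\dots\cup V_{t_j}$ to $V_{t_{j+1}}\cup\dots\cup V_{t_m}$.

A *tiling* is a set of routes whose tracks partition the nodes of the frame.

From now on, *node* means a node of the frame.

Each agent of a route uses one slot, and each labeled edge uses two. So twice the number of labeled edges of a route is at most the sum of the signs of its leaves. This has two consequences:

- A route has at most one labeled edge. We call its label the *label of the route*.
- A route through a negative leaf is closed and unlabeled, and its other leaf is positive.

A *link* is a pair formed by two siblings, or by a child and its parent. A route *uses* the links formed by consecutive nodes of its track. The links are the edges of the following complete *local graphs*. The graph $H_0$ has the roots as its vertices. For an internal node $t$, the graph $H_t$ has $t$ and its children as its vertices.

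Let $x$ assign nonnegative weights to routes, and let $x(\ell)$ be the total weight of the routes that use the link $\ell$. We call $x$ *admissible* if

- **(a)** the routes through each node have total weight $k$;
- **(b)** in each local graph, the links inside each odd set $S$ have total weight at most $k(|S|-1)/2$;
- **(c)** for each $e\in E$, the routes labeled $e$ have total weight at most $1$.

The *value* of $x$ is the sum of $x_\rho w(e)$ over the labeled routes $\rho$, where $e$ is the label of $\rho$.

By (a), every vertex of $H_t$ has weighted degree $k$. In $H_0$, the degree of a root falls short of $k$ by the weight of the open routes that end there.

**Lemma 6.** *Conditions (a) and (b) hold if and only if $x$ is $k$ times a convex combination of tilings. Such a combination can be found in polynomial time.*

*Proof.* The links of a tiling form a matching in each local graph. Hence a combination of tilings satisfies (a) and (b).

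For the converse, we assign to each route $\rho$ a subset of $[0,k)$ of measure $x_\rho$, so that the routes through any one node receive a partition of $[0,k)$. Each point of $[0,k)$ then defines a tiling.

By Theorem 1, we can assign matchings of $H_0$ to the points so that each link $\ell$ occurs on a set of measure $x(\ell)$. Divide this set among the routes that use $\ell$. In the same way, divide the set on which a root is exposed among the open routes that end at this root.

Now proceed downwards. Let $t$ be an internal node such that all routes through $t$ have been dealt with. Theorem 1 writes the weights on $H_t$ as a combination of perfect matchings with total coefficient $k$. For a child $c$, the matchings that contain the link $tc$ have total coefficient $x(tc)$. The routes that use $tc$ occupy a set of the same measure, and we spread those matchings over this set.

Every link $\ell$ between two children now occurs on a set of measure $x(\ell)$, which we divide among its routes. This deals with all routes through the children of $t$.

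Each step adds only polynomially many breakpoints to $[0,k)$. ∎

In the *initial frame*, each vertex of $\Gamma$ forms a root of its own. The matchings formed by its tilings are exactly the matchings that saturate all agents. By Lemmas 4 and 6, the largest value of an admissible vector for this frame is $\mathrm{OPT}^*$.

We change the frame by two operations.

**Grouping.** An odd set $S$ of vertices of a local graph is *tight* if (b) holds for it with equality. It is *proper* if $|S|\ge3$ and, in the case of $H_t$, at least three vertices lie outside $S$. For sets that are not proper, (b) follows from (a).

Let $S$ be proper and tight. In $H_t$ the complement of $S$ is also proper and tight, so we may assume $t\notin S$. Then $S$ is a set of siblings. To *group* $S$, insert a new node with an empty vertex set as the parent of $S$, in the place that $S$ occupied.

**Merging.** Let $s(t)$ be the total surplus in the subtree of $t$. This is the number of its positive leaves minus the number of its negative leaves, and it is odd.

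Suppose that $t'$ is a proper descendant of $t$ and $s(t')=s(t)$. Let $D$ be the set of nodes in the subtree of $t$ that are not in the subtree of $t'$. To *merge*, delete $D$, add the vertex sets of its nodes to $V_{t'}$, and put $t'$ in the place of $t$.

**Lemma 7.** *Both operations produce a frame. An admissible vector for the old frame yields, in polynomial time, an admissible vector of the same value for the new frame.*

*Proof.* Grouping leaves every internal node with an odd number of children, at least three. Merging adds a set of surplus zero to $V_{t'}$. So both operations produce frames. By Lemma 6, it suffices to turn each tiling in a decomposition of $x$ into a tiling of the new frame with the same matching in $\Gamma$.

*Grouping.* Since $S$ is tight, each of these tilings uses $(|S|-1)/2$ links inside $S$. Hence exactly one of its routes meets $S$ without using such a link. Insert the new node into the track of that route.

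*Merging.* A track that meets both the subtree of a node and its complement contains that node. Let $\rho$ and $\rho'$ be the routes through $t$ and $t'$; they may coincide. Every other route either avoids $D$ or lies entirely in $D$.

Replace $\rho$, $\rho'$ and the routes inside $D$ by a single route, whose matching is the union of their matchings. Its track follows $\rho'$ from its leaf up to $t'$, and then follows $\rho$ beyond $t$. A split of the new track before $t'$ is crossed only by edges of $\rho'$, and a split after $t'$ only by edges of $\rho$. So each split is crossed at most once. ∎

> **Algorithm 1** ReduceFrame
>
> 1. Start with the initial frame and an admissible $x$ of value $\mathrm{OPT}^*$.
> 2. Replace $x$ by a vertex of maximum value in the polytope of admissible vectors whose support is contained in that of $x$.
> 3. If some proper set is tight, group it and return to step 2.
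> 4. If some merge is possible, perform it and return to step 2.
> 5. Return the frame and $x$.

The value of $x$ never decreases. A merge lowers the number of leaves. A grouping keeps the leaves and adds an internal node, and there are always fewer internal nodes than leaves. So there are $O(|V(\Gamma)|^2)$ iterations.

Let $N$ denote the number of nodes. Whenever step 4 is reached, $x$ is a vertex at which no proper set is tight. Therefore
$$|\operatorname{supp}x|\le N+\#\{e:\text{ (c) holds with equality for } e\}.\tag{1}$$
Grouping does not enlarge the support, so by (1) the support always has polynomial size.

To find a proper tight set, fix three vertices inside it and, in $H_t$, three vertices outside it. Then minimize the submodular function $k|S|-2x(\text{links inside }S)$ over the odd sets $S$ consistent with this choice, which takes polynomial time [8]. Thus Algorithm 1 runs in polynomial time.

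For the rest of the proof we consider its output.

**Lemma 8.** *The frame has at most $7r/2$ internal nodes.*

*Proof.* Put $\tau(t)=s(t)-1$, which is even. Let $t_1,\dots,t_m$ be pairwise incomparable proper descendants of $t$. Let $Y$ be the set of leaves in the subtree of $t$ that lie in none of their subtrees.

Fix a tiling. Its routes join the negative leaves of $Y$ to distinct positive leaves. A route that joins a leaf of $Y$ to a leaf outside $Y$ contains $t$ or some $t_j$, so there are at most $m+1$ such routes. Hence $s(t)-\sum_j s(t_j)\ge-(m+1)$, that is,
$$\tau(t)\ge\sum_j\tau(t_j)-2.\tag{2}$$
The same argument for the whole forest shows that any pairwise incomparable nodes satisfy
$$\sum_j\tau(t_j)\le r.\tag{3}$$

Let $t$ be internal. By (2) with $m=0$, we have $s(t)\ge-1$. If $s(t)=\pm1$, then some leaf below $t$ has the same value of $s$, and a merge is possible. So $\tau(t)\ge2$.

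Call an internal node *minimal* if it has no internal child, and *branching* if it has at least two. Let $\alpha$ and $\beta$ be the numbers of these nodes. Then $\beta\le\alpha$, and $\alpha\le r/2$ by (3).

Separate each branching node from its children. The internal nodes fall into $\alpha+\beta\le r$ vertical paths. On each path the values of $\tau$ are distinct, because no merge is possible. By (2), they lie between $\tau_{\rm bottom}-2$ and $\tau_{\rm top}+2$. The path therefore has at most $(\tau_{\rm top}-\tau_{\rm bottom})/2+3$ nodes.

The bottom of a path is minimal or branching, and its top is a root or a child of a branching node. So
$$\sum_{\text{paths}}(\tau_{\rm top}-\tau_{\rm bottom})=\sum_{\text{internal roots}}\tau\;+\sum_{t\text{ branching}}\Big(\sum_{c}\tau(c)-\tau(t)\Big)\;-\sum_{\text{minimal}}\tau,$$
where $c$ ranges over the internal children of $t$. By (2) and (3), this is at most $r+2\beta-2\alpha\le r$. Altogether there are at most $r/2+3r$ internal nodes. ∎

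Let $A\subseteq E$ be the set of labels of the routes of weight $1$. Let $B$ be the set of all other labels that occur in the support of $x$.

**Lemma 9.** *We have $N\le46r$ and $|B|\le N$. At most $2N$ routes have non-integral weight.*

*Proof.* Let the support contain $u$ unlabeled routes and $g$ routes with a label in $B$. Let $B'\subseteq B$ consist of the labels for which (c) holds with equality.

By (1), $|A|+g+u\le N+|A|+|B'|$. Each label in $B'$ has at least two routes, so $g\ge|B|+|B'|$. It follows that
$$u+|B|\le N\qquad\text{and}\qquad u+g\le2N.$$
It remains to bound $N$.

Let there be $I$ internal nodes and $q$ negative leaves. There are then $q+r$ positive leaves, so $N=I+2q+r$.

Suppose that a negative leaf $z$ lies on at most two routes of the support. These routes are closed. So in its local graph, $z$ has weighted degree $k$ and at most two neighbors in the support. Any three vertices that include $z$ and these neighbors form a tight set.

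No proper set is tight, so only two cases are possible.

- The leaf $z$ is one of exactly three children of a node $t$. At most two of these children are negative leaves, since $s(t)\ge3$.
- The leaf $z$ is one of at most two roots. At most one of these roots is a negative leaf, since $r\ge1$.

Thus all but at most $2I+1$ negative leaves lie on three or more routes, and each of the others lies on at least one. These routes are unlabeled, and no route contains two negative leaves. Therefore
$$3q-2(2I+1)\le u\le N=I+2q+r.$$
This gives $q\le5I+r+2$. By Lemma 8, $N\le11I+3r+4\le46r$. ∎

### 3.3 Rounding

The set $A$ has nearly the full value of $x$. We now schedule almost all of it.

**Lemma 10.** *In polynomial time one can partition $A$, except for at most $24N$ edges, into $k+1$ feasible sets.*

*Proof.* Give each root one extra *pendant* link, which is used by the open routes that end there. Call the pendant links and the links between a child and its parent *vertical*. There are $N$ vertical links.

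At a node $t$, the links to its children are *lower* links, and its other links are *upper* links. A route through $t$ uses exactly one upper link at $t$. If $t$ is internal, it also uses exactly one lower link.

*Step 1: choosing strands.* A *strand* is a copy of a route together with a sequence of consecutive links of that route. For each route $\rho$, take $\lfloor x_\rho\rfloor$ *complete* strands, which consist of all its links.

It would be too costly to discard the fractional parts, because one route may pass through many nodes. The vertical links of a route form at most two ascending sequences, each starting at a leaf. We call them its *legs*. Give each leg of a route of non-integral weight the fractional part of that weight. By Lemma 9, there are at most $4N$ such legs.

The incidence matrix of vertical links and legs is a network matrix, and so it is totally unimodular [17]. We can therefore select legs so that the number selected on each vertical link is the floor or the ceiling of the total weight of the legs on that link.

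Wherever this number exceeds the floor, delete the link from one selected leg. The selected legs fall into at most $5N$ pieces, which we add as *partial* strands.

Now each link $\ell$ belongs to at most $x(\ell)$ strands. On a vertical link the shortfall is less than $1$. On the links between siblings, the total shortfall is at most $2N$, and each such link is an upper link at two nodes. So the number of pairs consisting of a node and a strand with an upper link at that node is at least
$$kN-N-4N=kN-5N.\tag{4}$$

*Step 2: coloring.* In each local graph, take one edge for each occurrence of a link in a strand. By (a) and (b), the resulting multigraph is $k$-bounded. Color it with $k+1$ colors by Theorem 2. At each root, give the occurrences of its pendant link distinct colors that are still missing there; (a) guarantees enough of them.

At every node, the upper links now have distinct colors, and so do the lower links. Working downwards, we can therefore permute the colors in each $H_t$ so that a strand with both an upper and a lower link at $t$ has the same color on both. Every strand is then monochromatic.

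A strand *serves* a node $t$ if it has an upper link at $t$ and, when $t$ is internal, also a lower link. The nodes served by a strand are consecutive on its track, and a complete strand serves its whole track. In each color, a node is served by at most one strand.

A strand can have an upper link at $t$ without serving $t$ only because of one of the at most $N$ deletions in Step 1. By (4), the number of pairs $(t,i)$ such that $t$ is not served in color $i$ is at most
$$(k+1)N-(kN-5N-N)=7N.$$

*Step 3: returning to $\Gamma$.* For each color $i$, form a matching $K_i$ from the following parts.

- For each complete strand of color $i$, take the matching of its route.
- For each partial strand of color $i$, take the unlabeled edges of its route that lie within the union of the sets $V_t$ of the nodes it serves.
- For each node $t$ not served in color $i$, choose any route through $t$ in the support, and take its unlabeled edges within $V_t$.

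These parts lie on disjoint vertex sets. A part of the first kind saturates all its agents. A part of the second or third kind is cut out of a route at no more than two splits, so it exposes at most two agents. Hence $K_1,\dots,K_{k+1}$ expose at most $2\cdot5N+2\cdot7N=24N$ agents in total.

The labels of these matchings are the labels of the complete strands, so they partition $A$. Apply Lemma 4(2) to each $K_i$. ∎

We can now prove the main result.

**Theorem 11.** *For every instance of* Max $k$-Schedule, *a schedule of weight at least $\mathrm{OPT}^*-1200\,r\,w_{\max}$ can be found in polynomial time.*

*Proof.* Run Algorithm 1. By (c) and Lemma 9, the labels in $B$ contribute at most $Nw_{\max}$ to the value of $x$. So $w(A)\ge\mathrm{OPT}^*-Nw_{\max}$.

Apply Lemma 10 and discard one of the $k+1$ sets, which has at most $r/2$ edges. Since $N\le46r$, the total loss is at most $(25N+r/2)\,w_{\max}\le1200\,r\,w_{\max}$. ∎

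For unit weights, $r$ can be replaced by a constant times the average number of edges in a period.

**Corollary 12.** *For unit weights, a schedule with at least $(1-4800/k)\,\mathrm{OPT}^*$ edges can be found in polynomial time.*

*Proof.* At least $\lceil\mathrm{OPT}^*\rceil$ edges are feasible on their own. If $\mathrm{OPT}^*\le k$, put that many of them in separate periods. Otherwise, let $h=\lceil\mathrm{OPT}^*/k\rceil\le2\,\mathrm{OPT}^*/k$.

Among the optimal fractional solutions, take one that minimizes $\sum_M\lambda_M|M|^2$. Suppose that its support contains $M$ and $M'$ with $|M|\ge|M'|+2$. Represent them by matchings, using Lemma 4(1).

In a matching that saturates all agents, twice the number of labeled edges is the number of saturated slots minus the number of agents. Exchanging one component of the symmetric difference of the two matchings keeps all agents saturated, and changes the number of saturated slots by $0$ or $\pm2$. So some component produces feasible multisets of sizes $|M|-1$ and $|M'|+1$, with the same sum as $M$ and $M'$. Moving a little weight to them contradicts the minimality.

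Thus all multisets in the support have size at most $h$. Add a node with bound $2h$, give each old terminal an arc to it, and make it the only terminal. This preserves $\mathrm{OPT}^*$, and every set feasible in the new network is feasible in the old one. The new network has $r=2h\le4\,\mathrm{OPT}^*/k$, and we apply Theorem 11 to it. ∎

### 3.4 Limits

The order of the loss is already attained by a familiar example from edge coloring; see [18].

**Proposition 13.** *For every $k\ge3$ and every positive multiple $r$ of $10$, there is an instance with unit weights and $\mathrm{OPT}^*=kr/2$ in which every schedule has at most $\mathrm{OPT}^*-r/10=(1-\frac1{5k})\,\mathrm{OPT}^*$ edges.*

*Proof.* The Petersen graph has six perfect matchings $P_1,\dots,P_6$. Each edge lies in exactly two of them, and any two of them share exactly one edge.

Add $k-3$ parallel copies of $P_1$, and make every vertex a terminal with bound $1$. Give weight $1/2$ to each $P_i$ and an additional weight $k-3$ to $P_1$, spread evenly over parallel edges. This covers all $5k$ edges fractionally.

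A schedule containing all edges would consist of $k$ perfect matchings, say $n_i$ of type $P_i$. It would satisfy $n_i+n_j=1$ for all $2\le i<j\le6$, which is impossible. Now take $r/10$ disjoint copies. ∎

The problem makes sense for any matroid on the ends of the edges, if we call a set of edges feasible when its ends are independent. In that generality the loss is not bounded by any function of the rank. The example uses the type of matroid behind the oracle lower bound for matroid parity [11].

**Proposition 14.** *For arbitrarily large $k$, there is a matroid of rank four for which every schedule has at most $\frac56\,\mathrm{OPT}^*$ edges, where $\mathrm{OPT}^*=2k$.*

*Proof.* Let $n$ be even, take $3n$ edges divided into $n$ triples, and put $k=3n/2$. Declare every set of four ends to be a basis, unless it consists of the ends of two edges from different triples. Two exceptional sets share at most two elements, so this defines a sparse paving matroid.

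Weight $1/2$ on each pair of edges within a triple covers all edges fractionally. A schedule, however, contains at most $n$ sets of size two, and so at most $k+n=5n/2$ edges. ∎

## 4 Conclusion and Open Problems

We studied $k$ disjoint solutions of the parity problem for gammoids, which includes hierarchical $b$-matching over $k$ periods. For unit weights and $k\ge3$, the worst-case difference between the fractional and the integral optimum is $\Theta(r)$, whatever the size of the network. The upper bound is attained in polynomial time, and it extends to general weights with the factor $w_{\max}$. We made no attempt to optimize the constant.

Our bound counts lost edges rather than additional periods. If all edges can be scheduled fractionally in $k$ periods, Theorem 11 with unit weights schedules them in $k+O(r)$ periods. We do not prove that $k+O(1)$ periods suffice for every network, since the lost edges may all compete for one small budget. It is also open whether Corollary 12 holds for arbitrary weights, and whether the algorithm can be made polynomial when edge multiplicities are given in binary, as in [5]. Finally, the parity problem is solvable in polynomial time for linearly represented matroids [7]. These lie between gammoids and the examples of Proposition 14, and we do not know whether their loss is bounded in terms of the rank.
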